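# Mesoscale discovery in networks: the price of localization

Claude

*Autonomous unpublished manuscript*

## Abstract

When two samples of networks on $n$ nodes differ, the analyst wants to know where. We study procedures that test many sets of edges, control the false discovery proportion for all mean matrices, and use low rank structure only to gain power.

For independent Gaussian edges with known variance and disjoint hypothesis sets, we find the largest probability with which any such procedure can make $K$ discoveries. The formula holds at every alternative as $K\to\infty$, up to an arbitrarily small change in the tolerated proportion. It is governed by the fourth powers of the effect sizes, and it can tend to one while every individual test is powerless. A two-stage procedure attains it under a leverage condition. This condition covers single-edge hypotheses in any region of $o(n^2)$ node pairs when the mean difference is incoherent and of bounded rank.

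A second procedure needs two networks per group. It is valid in finite samples, at all scales at once, for independent edges in $[0,1]$ and for dependent sub-Gaussian edges with a known scale bound. If the rank is bounded, the effects are of comparable size, and the networks are not too sparse, it finds most altered edges at a constant multiple of the minimax threshold for rejecting the global null. In the Gaussian model, methods calibrated by null distributions alone can need of order $n/\log n$ times as many networks.

## 1 Introduction

Many studies record one network per subject on a common set of nodes, and compare cases with controls. A finding that the two populations differ is rarely enough. In neuroimaging, for example, the scientific result is a list of the connections, or groups of connections, that are affected.

MacDonald, Levina and Zhu (2024) introduced *mesoscale* tests for a prespecified set of node pairs. Their tests learn projections from the rest of the network. Low rank structure in the means then raises power, but the level does not depend on it. Their motivation is a trade-off: a global test says nothing about location, while single-edge tests have little power. They leave open how to control false discoveries over many hypothesis sets when edges are reused or the sets overlap.

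We ask how much power localization really costs under the same standard of validity. A procedure must keep the false discovery proportion below $q$, with probability $1-\alpha$, whatever the two mean matrices are. There are three main results.

1. **The power envelope.** Take independent Gaussian edges with known variance and disjoint hypothesis sets. For large $K$, the best possible probability of making $K$ discoveries is $\Phi(d_K-z_\alpha)$, up to arbitrarily small slack in $q$ and in the probability (Theorem 1). Here $d_K$ solves an explicit convex program. If $J_1\ge K$ sets have non-centrality $\psi_*$ and the others are null, then $d_K=\frac{q}{1-q}\psi_*\sqrt{J_1/2}$. Discoveries are therefore possible from $z$-scores of order $J_1^{-1/4}$.

2. **Attainment.** The envelope allows a procedure designed with knowledge of the alternative. One data-driven procedure attains it whenever the singular vectors of the mean difference have small enough leverage (Theorem 2). No condition on the singular values is needed.

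3. **Localization at the detection threshold.** Take $m\ge2$ binary networks per group, with independent edges. A second procedure is valid for all edge probabilities and all families of hypothesis sets. Suppose the probabilities are at most $\rho$, where $n\rho\ge\log^3n$, and the difference has rank $k$. The procedure then finds most of any $K$ disjoint sets with effects at least $\theta$ once $K\theta^2\gtrsim kn\rho/m$ (Theorem 3). This condition does not involve the size of the sets. For bounded $k$, it has the order of the minimax threshold for the global test.

Both procedures learn an estimate of the mean difference and then certify that it is accurate. Every reported null contributes a known amount to the estimation error, so a bound on that error limits their number. This uses the noise model on non-null edges, and Proposition 3 shows that some such use is necessary.

We next review related work. Edgewise multiple testing for networks was developed by Xia and Li (2022). General methods (Benjamini and Hochberg, 1995; Lehmann and Romano, 2005), including those that learn from side information (Lei and Fithian, 2018), rest on valid null $p$-values. Ma, Du, Xia and Yuan (2023) pool information through a low rank model to test many linear forms. They allow missing entries, which we do not. However, their false discovery guarantee is asymptotic, and it requires low rank, incoherence and a lower bound on the singular values.

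Optimal multiple testing has been studied under a mixture prior (Sun and Cai, 2007), and under frequentist error control by linear programming (Rosset et al., 2022). The closest result to Theorem 1 is due to Brennan, Vinayak and Jamieson (2020). They found the fourth-power rate for *counting* weak effects in a two-point Gaussian mixture, using a perturbation that preserves the mean. We use the same kind of perturbation to treat the *identification* of effects, for arbitrary effect sizes and with the exact constant. Reducing sharp testing bounds to an extremal problem follows Ingster and Suslina (2003).

Our second procedure builds on confidence balls obtained by risk estimation (Robins and van der Vaart, 2006; Carpentier et al., 2018) and on rank penalization (Bunea, She and Wegkamp, 2011). A gap between one and two networks per group is known for global testing (Ghoshdastidar et al., 2020).

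Section 2 defines the models and procedures, and Section 3 states the guarantees. Section 4 gives two examples and Section 5 a discussion. Proofs are in Appendix A.

## 2 Mesoscale discovery methodology

### 2.1 Notation

For a matrix $M$ and a set $\mathcal S$ of node pairs, $M_{\mathcal S}$ collects the entries in $\mathcal S$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the Euclidean or operator norm. The largest row norm is $\|\cdot\|_{2\to\infty}$, and $[M]_{(k)}$ is a best rank $k$ approximation of $M$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $C$ denotes an absolute constant that may change between lines. Throughout, $n\ge3$.

### 2.2 Edge models and valid procedures

We observe independent $n\times n$ adjacency matrices $A^{(g)}_1,\dots,A^{(g)}_m$, identically distributed within each group $g=1,2$. Let
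$$\Delta=\mathbb EA^{(1)}_1-\mathbb EA^{(2)}_1.$$
We consider three edge models. None imposes any structure on the means.

- **(G)** The edges are independent Gaussian variables with known variance $\sigma^2$.
- **(B)** The edges are independent and take values in $[0,1]$. Nothing else is known. This includes binary networks.
- **(D)** The edges may be dependent. For a known $\sigma$, each network $A$ satisfies $\mathbb E\exp\langle T,A-\mathbb EA\rangle\le\exp(\sigma^2\|T\|_F^2/2)$ for all matrices $T$.

Given hypothesis sets $\mathcal S_1,\dots,\mathcal S_J$, the true nulls are $\mathcal N=\{j:\Delta_{\mathcal S_j}=0\}$. A procedure, possibly randomized, returns a set of discoveries $R\subseteq\{1,\dots,J\}$. Its false discovery proportion is
$$\mathrm{FDP}=\frac{|R\cap\mathcal N|}{\max(|R|,1)}.$$
Fix $q,\alpha\in(0,1/2)$. A procedure is **valid** in an edge model if $\mathbb P(\mathrm{FDP}>q)\le\alpha$ for every distribution in that model. Its false discovery rate $\mathbb E(\mathrm{FDP})$ is then at most $q+\alpha$.

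### 2.3 Certifying a set of discoveries (Stage II)

In Sections 2.3 and 2.4 we work in model (G) with disjoint hypothesis sets. With $\bar A^{(g)}$ the group means, put
$$Y=\sqrt{\frac m{2\sigma^2}}\,\big(\bar A^{(1)}-\bar A^{(2)}\big)=M+Z,\qquad \psi_j=\|M_{\mathcal S_j}\|_F^2=\frac m{2\sigma^2}\|\Delta_{\mathcal S_j}\|_F^2 .$$
Here $Z$ has independent standard normal entries. We abbreviate $M_{\mathcal S_j}$ to $M_j$, and do the same for $Y$ and for estimates of $M$.

For $v,\psi\ge0$, let $\epsilon(v,\psi)=v/(v+\psi)$, with $\epsilon(0,0)=1$. By Cantelli's inequality, this bounds the mass that a variable with mean $\sqrt\psi$ and variance $v$ can put at zero. For $K\le J$, let $\Pi_K=\{\pi\in[0,1/K]^J:\sum_j\pi_j=1\}$, and define
$$d_K(q,\psi)=\min\Big\{\frac{\|v\|_2}{\sqrt2}\;:\;v\in[0,\infty)^J,\ \ \min_{\pi\in\Pi_K}\sum_j\pi_j\,\epsilon(v_j,\psi_j)\ge q\Big\}.\tag{1}$$
The inner minimum is the average of the $K$ smallest values of $\epsilon(v_j,\psi_j)$. Thus $d_K$ measures the least excess variance that can hide a fraction $q$ of nulls in every collection of $K$ sets. It is nondecreasing in $q$. It is also homogeneous of degree one in $\psi$, and hence proportional to $m$.

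Stage II takes a target $K$, a slack $\gamma\in(0,q/4)$, and a pilot matrix $\widehat M$ independent of $Y$. Let $t_j=\|\widehat M_j\|_F$ and $\hat d=d_K\big(q-3\gamma,(t_j^2)_j\big)$. If $\hat d<\gamma$, it rejects everything with probability $\alpha$ and nothing otherwise. If $\hat d\ge\gamma$, it proceeds as follows.

1. Find a saddle point $(\pi,v)$ of $\sum_j\pi_j\epsilon(v_j,t_j^2)$, minimizing over $\pi\in\Pi_K$ and maximizing over $v\ge0$ with $\|v\|_2\le\sqrt2\,\hat d$. One exists because the function is continuous, linear in $\pi$ and concave in $v$.

2. Form a candidate set $R_0$ by including each $j$ independently with probability $K\pi_j$. If fewer than $K$ indices are drawn, add arbitrary ones to reach $K$.

3. Compute
$$T_j=\frac{\langle\widehat M_j,Y_j\rangle}{v_j+t_j^2},\qquad a_j=\frac{\pi_jt_j^2}{(v_j+t_j^2)^2},\qquad H=\sum_j\big\{\pi_j(1-T_j)^2-a_j\big\},$$
with $T_j=a_j=0$ when $t_j=0$. Put $s=\sqrt2\,\|a\|_2$.

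4. Return $R_0$ if $H+z_\alpha s\le q-\gamma$, and the empty set otherwise.

Since $\mathbb ET_j=0$ for a null set, the statistic satisfies, given the pilot,
$$\mathbb EH=\sum_j\pi_j(1-\mathbb ET_j)^2\ \ge\ \sum_{j\in\mathcal N}\pi_j.\tag{2}$$
So $H$ estimates an upper bound on the null fraction of $R_0$, however poor the pilot is.

### 2.4 Learning the pilot from held-out edges (Stage I)

We split the data by adding noise (Rasines and Young, 2023). With an independent standard Gaussian matrix $Z'$, let
$$Y'=\sqrt\gamma\,Y+\sqrt{1-\gamma}\,Z',\qquad Y''=\sqrt{1-\gamma}\,Y-\sqrt\gamma\,Z'.$$
These matrices are independent and have unit noise variance.

For a node pair $e$, let $\mathcal C$ be the rest of its row and $\mathcal R$ the rest of its column. Let $\mathcal D$ be the block left after deleting that row and column. For a matrix $X$, define
$$f(X)_e=X_{\mathcal C}\,G\,X_{\mathcal R},\tag{3}$$
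where $G$ is the pseudoinverse of $X_{\mathcal D}$ after its singular values of size at most $6\sqrt n$ are set to zero. This is a thresholded, single-entry form of the block completion in MacDonald et al. (2024); see also Cai, Cai and Zhang (2016).

**Procedure G** applies Stage II to $Y''$ with the pilot $\sqrt{(1-\gamma)/\gamma}\,f(Y')$.

### 2.5 General edges and all scales at once

Now take model (B) or (D) with $m\ge2$. Choose two disjoint subsamples of size $m'=\lfloor m/2\rfloor$ from each group. For $i=1,2$, let $D_i$ be the difference and $B_i$ the sum of the two group means in subsample $i$. Set
$$(\nu,W)=\big(1/m',\ \langle B_1,B_2\rangle\big)\ \text{ in (B)},\qquad(\nu,W)=\big(4\sigma^2/m',\ n^2\big)\ \text{ in (D)}.$$
Let $x=\sqrt{6/\alpha}$ and $\tau=\|D_1-D_2\|_2+x\sqrt\nu$. Let $\hat k$ be the number of singular values of $D_1$ above $2\tau$, and let $\widehat\Delta=[D_1]_{(\hat k)}$. Define
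$$\Gamma=\langle D_1-\widehat\Delta,\ D_2-\widehat\Delta\rangle,\qquad r^2=2\max(\Gamma,0)+30\tau^2(\hat k+1)+2x\nu\sqrt W.\tag{4}$$

Consider any family of hypothesis sets, and let $\omega$ be the largest number of its sets that share a node pair. Sort the values $\hat\theta_j=\|\widehat\Delta_{\mathcal S_j}\|_F$ in decreasing order. **Procedure A** rejects the first $\widehat K$ hypotheses, where
$$\widehat K=\max\{K:\ qK\hat\theta_{(K)}^2\ge\omega r^2\},\tag{5}$$
and $\widehat K=0$ if there is no such $K$. It requires neither the rank nor the sparsity level.

## 3 Theoretical guarantees

### 3.1 The power envelope

In model (G), fix the two mean matrices. Let $\beta_K^*$ be the supremum of $\mathbb P(|R|\ge K)$ over all valid procedures, including those designed for these particular means.

**Theorem 1.** *For each $\eta\in(0,q)$ there is $K_0=K_0(q,\alpha,\eta)$ with the following property. In model (G), for all $n$ and $m$, all disjoint hypothesis sets, all mean matrices, and all $K_0\le K\le J$,*
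$$\Phi\{d_K(q-\eta,\psi)-z_\alpha\}-\eta\ \le\ \beta_K^*\ \le\ \Phi\{d_K(q+\eta,\psi)-z_\alpha\}+\eta .$$

The program (1) is easy to bound. Sort the non-centralities in decreasing order, and put $\Psi_K=\big(\frac12\sum_{j\ge K}\psi_{(j)}^2\big)^{1/2}$. Then
$$\frac q{1-q}\,\Psi_K\ \le\ d_K(q,\psi)\ \le\ \frac{2q}{1-2q}\,\Psi_{\lceil K/2\rceil}.\tag{6}$$
For the left side, a feasible $v$ has $\epsilon(v_j,\psi_j)\ge q$ for all but $K-1$ indices. For the right side, take $v_j=2q\psi_j/(1-2q)$ outside the $\lceil K/2\rceil-1$ largest effects, and $v_j=0$ on those effects.

If $J_1\ge K$ of the $\psi_j$ equal $\psi_*$ and the others vanish, Jensen's inequality gives
$$d_K(q,\psi)=\frac q{1-q}\,\psi_*\sqrt{J_1/2}.\tag{7}$$

Thus three norms of the effect sizes $\sqrt{\psi_j}$ play different roles. Against a known alternative, the global test depends on their $\ell_2$ norm. The best test of an individual set depends on their $\ell_\infty$ norm. By (6), discovery depends on their $\ell_4$ norm, after the largest effects are removed.

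The lower bound in Theorem 1 follows from a result on Stage II with a fixed pilot. Define the pilot error
$$\delta(\widehat M,M)=\Big(\sum_j\|\widehat M_j-M_j\|_F^4\Big)^{1/2}.$$

**Proposition 1.** *Assume model (G), disjoint hypothesis sets, and $K_0(q,\alpha,\gamma)\le K\le J$. Stage II is valid for every fixed pilot. Moreover, let $d=d_K(q-4\gamma,\psi)$. If $\delta(\widehat M,M)\le\gamma^3\max(1,d)/4$, then*
$$\mathbb P(|R|\ge K)\ \ge\ \Phi\{(1-2\gamma)d-\gamma-z_\alpha\}-\gamma .$$

### 3.2 Results for learned pilots

**Assumption 1.** The compact singular value decomposition $\Delta=U\Sigma V^\top$ satisfies $\|U\|_{2\to\infty}^2\le h$ and $\|V\|_{2\to\infty}^2\le h$ for some $h\in[1/n,1/2]$.

This implies $\operatorname{rank}\Delta\le nh$. An incoherent difference of bounded rank has $h=O(1/n)$.

**Theorem 2.** *For each $\eta\in(0,q)$ there are $\gamma,c>0$ and $K_0$, depending only on $(q,\alpha,\eta)$, with the following property. In model (G), with disjoint hypothesis sets and $K_0\le K\le J$, Procedure G is valid. If Assumption 1 holds and*
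$$\Lambda:=nh^2\Big(\sum_j|\mathcal S_j|^2\Big)^{1/2}\le c\,\max\{1,\ d_K(q-\eta,\psi)\},\tag{8}$$
*then*
$$\mathbb P(|R|\ge K)\ \ge\ \Phi\{d_K(q-\eta,\psi)-z_\alpha\}-\eta .$$

Suppose $h=O(1/n)$ and the hypotheses are the single edges of a region $\mathcal S$ of any shape. Then $\Lambda=O(\sqrt{|\mathcal S|}/n)$. If $|\mathcal S|=o(n^2)$, condition (8) holds for large $n$. Procedure G then matches the envelope at every such alternative, up to the slack $\eta$. If $\mathcal S$ is the whole network, (8) holds once $d_K$ exceeds a constant. Since $d_K$ is proportional to $m$, learning then costs at most a constant factor in sample size, with the same slack.

### 3.3 General edge models

For the power statement, let $\rho=\sigma^2$ in model (D). In model (B), let $\rho$ be any upper bound on the edge means with $n\rho\ge\log^3n$. Define
$$\mathcal E(\Delta)=\min_{k\ge1}\Big\{\frac{kn\rho}m+\|\Delta-[\Delta]_{(k)}\|_F^2\Big\}.$$

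**Theorem 3.** *Assume model (B) or (D), with $m\ge2$.*

*(i) With probability at least $1-\alpha$, Procedure A has $\mathrm{FDP}\le q$ simultaneously for all families of hypothesis sets.*

*(ii) There is $C_\alpha$, depending only on $\alpha$, such that with probability at least $1-2\alpha$ the following holds for all families and all $\theta>0$. If $K$ sets of the family have $\|\Delta_{\mathcal S_j}\|_F\ge\theta$, and*
$$K\theta^2\ \ge\ C_\alpha\,\omega\,\mathcal E(\Delta)/q,\tag{9}$$
*then at most $C_\alpha\omega\mathcal E(\Delta)/(2\theta^2)\le qK/2$ of these sets are not rejected.*

By (i), the sets may overlap and may be chosen after seeing the data. Part (ii) needs no incoherence or spectral gap, and it allows $\Delta$ to be only approximately of low rank.

For rank $k$ and disjoint sets, (9) holds once $K\theta^2\gtrsim kn\rho/m$. The next result shows that this order cannot be improved in general, even by a procedure that trusts the low rank model.

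**Proposition 2.** *Consider model (G) with $\rho=\sigma^2$, or independent binary edges with means at most $\rho\le1$. In the binary case, let $\theta\le\rho/2$. For each $\eta>0$ there are $c>0$ and $n_0$, depending only on $(q,\alpha,\eta)$, such that the following hold for $n\ge n_0$.*

*(i) Suppose $n^2\theta^2\le cn\rho/m$. For any hypothesis sets and any procedure that is valid when $\Delta=0$, there is a rank one $\Delta$ with all entries $\pm\theta$ at which $\mathbb P(R\ne\emptyset)\le\alpha+\eta$.*

*(ii) Take all single edges as hypotheses. Let $N=kbn$ for positive integers with $kb\le n$, and suppose $N\theta^2\le ckn\rho/m$. For any procedure that is valid whenever $\operatorname{rank}\Delta\le k$, there is such a $\Delta$, with at least $N/3$ entries equal to $\theta$, at which $\mathbb P(|R|\ge N/4)\le\alpha+\eta$.*

Part (i) is the familiar global detection bound, included for comparison. Suppose the rank is bounded, the sets partition the network, and the nonzero effects are of comparable size. Then (9) reduces to $\|\Delta\|_F^2\gtrsim n\rho/m$. In this minimax sense, localization at any scale costs only a constant factor more than detection.

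### 3.4 Procedures calibrated by null distributions alone

Take disjoint hypothesis sets and independent edges. Call a procedure **null-calibrated** if it remains valid when the data on each non-null set are given an arbitrary joint distribution, with different sets still independent. Any procedure whose guarantee uses only independence and the null distributions has this property.

**Proposition 3.** *Along any sequence of problems, $\limsup\mathbb P(R\neq\emptyset)\le\alpha$ in each of the following cases.*

*(i) The model is (G), the sets are disjoint, the procedure is null-calibrated, and $\max_j\psi_j\cdot\log(2J)\to0$.*

*(ii) The edges are independent and binary, $m=1$, the hypotheses are single edges, and the procedure is valid for all binary edge probabilities. In addition, $\max_e|\Delta_e|/\{\bar p_e(1-\bar p_e)\}\to0$, where $\bar p_e\in(0,1)$ is the average of the two edge probabilities.*

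*The same conclusions hold if validity is replaced by $\mathbb E(\mathrm{FDP})\le\alpha$.*

Case (i) covers the Benjamini–Hochberg and Lehmann–Romano procedures and the method of Lei and Fithian, applied to $p$-values computed within each set. It also covers the two data splitting schemes that MacDonald et al. (2024) propose for multiple testing. It applies even if these methods are told the alternative.

## 4 Examples

### 4.1 Edges within a region of interest

In model (G), let $\Delta=\theta uw^\top$, where $u,w\in\{0,\pm1\}^n$ each have at least $n/2$ nonzero entries. Test the single edges of a region of $o(n^2)$ pairs, of which $J_1\ge K\to\infty$ are altered. Let $\psi_*=m\theta^2/(2\sigma^2)$, and suppose $\psi_*\sqrt{J_1/2}\to\lambda$. Theorem 1 and (7) give
$$\beta_K^*\ \to\ \Phi\Big(\frac{q\lambda}{1-q}-z_\alpha\Big).$$
By Theorem 2, Procedure G comes arbitrarily close to this limit without knowing $\theta$, $u$ or $w$. For $q=0.1$ and $\alpha=0.05$, limiting power $0.8$ requires $\psi_*\approx32/\sqrt{J_1}$.

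### 4.2 An unknown altered block

Let $\Delta$ equal $\theta$ on an unknown $n/2\times n/2$ submatrix and zero elsewhere, and test all single edges. By Theorem 3, Procedure A finds most altered edges, with probability at least $1-2\alpha$, once $m\theta^2/\rho$ exceeds a constant multiple of $1/n$.

With Gaussian edges, every null-calibrated procedure is powerless while $m\theta^2/\sigma^2=o(1/\log n)$. For small $\theta$, the required sample sizes differ by a factor of order at least $n/\log n$.

With binary edges, take baseline probability $\rho/2$, where $n\rho\ge\log^3n$, and let $\theta$ be a large constant multiple of $\sqrt{\rho/n}$. Two networks per group then suffice to find most altered edges. With one network per group, no valid procedure makes any discovery with probability above $\alpha+o(1)$.

## 5 Discussion and future work

Under false discovery control, many weak effects can be certified together although none can be confirmed alone. Low rank structure tells the procedure which effects to certify, and validity does not require it to be correct. The guarantee is collective, and it does not make any particular reported edge significant by itself.

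The exact envelope is proved only for Gaussian edges with known variance and large $K$. An exact version for binary edges remains open, as does the exact cost of learning when every edge of the network is tested. The constants in Procedure A are conservative, and we have not studied either procedure numerically. Finally, our procedures allow edges to be reused, but we have not determined whether the Benjamini–Hochberg procedure remains valid for mesoscale $p$-values that reuse edges.

## Appendix A. Technical proofs

We use three published facts.

- **(F1)** A sum of independent centered variables $\xi_j$ with total variance $s^2>0$ can be coupled with a standard normal $g$ so that $\mathbb E|\sum_j\xi_j-sg|\le Cs^{-2}\sum_j\mathbb E|\xi_j|^3$ (Chen, Goldstein and Shao, 2011, Chapter 4).
- **(F2)** An $n\times n$ standard Gaussian matrix satisfies $\mathbb P(\|Z\|_2>3\sqrt n)\le e^{-n/2}$ (Davidson and Szarek, 2001).
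- **(F3)** If an $n\times n$ matrix $X$ has independent, symmetrically distributed entries, then
$$\mathbb E\|X\|_2\le C\Big\{\sqrt n\max_e\|X_e\|_{L_2}+\sqrt{\log n}\,\max_e\|X_e\|_{L_{C\log n}}\Big\}$$
(Bandeira and van Handel, 2016, Corollary 3.6, applied to the symmetric dilation).

### A.1 Proof of Proposition 1

Validity is immediate if $\hat d<\gamma$. Until Step 4, assume $\hat d\ge\gamma$.

**Step 1: the saddle point.** The saddle value is at least $q-3\gamma$ by (1). It cannot be larger, since otherwise a slightly shrunken $v$ would contradict the minimality of $\hat d>0$.

Put $\hat\epsilon_j=\epsilon(v_j,t_j^2)$. The gradient of the objective in $v$ is $a\ge0$. By first-order optimality, $v$ maximizes $\langle a,\cdot\rangle$ over the feasible set. Hence $\langle a,v\rangle=s\hat d$, and $v=2\hat d\,a/s$ unless $a=0$. Also,
$$a_jv_j=\pi_j\hat\epsilon_j(1-\hat\epsilon_j)\le\pi_j/4 .$$
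Summing this over $j$ gives the first two relations below. The third then follows from $a_j^2=a_jv_js/(2\hat d)$ and $\pi_j\le1/K$.
$$L_0:=\sum_j\pi_j\hat\epsilon_j^{\,2}=q-3\gamma-s\hat d,\qquad s\le\frac1{4\hat d},\qquad\max_ja_j\le\frac1{\gamma\sqrt K}.\tag{10}$$

**Step 2: normal approximation.** Let $L=\mathbb EH$. Because the sets are disjoint, there are independent standard normal variables $g_j$ with
$$H=L+\sum_ja_j(g_j^2-1)-2\sum_j\sqrt{\pi_ja_j}\,(1-\mathbb ET_j)\,g_j .$$
The last term has variance at most $4L\max_ja_j$. By (F1), the first sum can be coupled with $sg$ at expected distance at most $C\max_ja_j$. So, on an extended probability space,
$$H=L+sg+\zeta,\qquad\mathbb E|\zeta|\le c_K(1+\sqrt L),\tag{11}$$
where $c_K$ depends only on $(\gamma,K)$ and tends to zero as $K\to\infty$.

**Step 3: validity.** Suppose first that $L\le q-\gamma/3$. Let $K_1$ be the number of indices drawn at random for $R_0$, and $V_1$ the number of nulls among them. Both have variance at most $K$. Also $\mathbb EK_1=K$, and $\mathbb EV_1\le KL$ by (2). Since $\mathrm{FDP}\le\{V_1+(K-K_1)_+\}/K$, we get $\mathbb E(\mathrm{FDP}-L)_+\le2/\sqrt K$. Hence
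$$\mathbb P(\mathrm{FDP}>q)\le6/(\gamma\sqrt K),$$
which is at most $\alpha$ for large $K$.

Now suppose that $L>q-\gamma/3$, and let $y=L-q+2\gamma/3>\gamma/3$. By (11),
$$\mathbb P(|\zeta|>y)\le c_K(2+\sqrt y)/y,$$
which tends to zero uniformly in $y>\gamma/3$. If $|\zeta|\le y$, a nonempty output requires $s(g+z_\alpha)\le-\gamma/3$. Since $s\le1/(4\gamma)$, this event has probability at most $\Phi(-z_\alpha-4\gamma^2/3)<\alpha$. Thus $\mathbb P(R\ne\emptyset)\le\alpha$ for all $K\ge K_0(q,\alpha,\gamma)$.

**Step 4: comparing $\hat d$ with $d$.** Now allow any $\hat d\ge0$. Write $\delta=\delta(\widehat M,M)$ and $\delta_j=\|\widehat M_j-M_j\|_F$. Then
$$\psi_j\le(1+\gamma)t_j^2+(1+1/\gamma)\delta_j^2 .$$
Let $v'$ attain $\hat d$ in (1), and set
$$u_j=(1+\gamma)v_j'+(1+1/\gamma)\delta_j^2/\gamma .$$
If $\psi_j>0$, then $\epsilon(u_j,\psi_j)$ is at least a weighted average of $\epsilon(v_j',t_j^2)$ and $1/(1+\gamma)$. If $\psi_j=0$, it equals one. In both cases it is at least $\epsilon(v_j',t_j^2)-\gamma$. So $u$ is feasible for $d_K(q-4\gamma,\psi)$, and
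$$d\le(1+\gamma)\hat d+2\delta/\gamma^2 .$$
The assumed bound on $\delta$ now gives
$$\hat d\ge(1-2\gamma)d-\gamma.\tag{12}$$

**Step 5: power.** By (12), it suffices to show that the power is at least $\Phi(\hat d-z_\alpha)-\gamma$. If $\hat d<\gamma$, the power is $\alpha$ and this holds.

Otherwise, (12) and $\gamma<1/8$ give $\hat d\ge\gamma\max(1,d)$. Then $s\delta\le\gamma^2/16$ by (10). For $t_j>0$,
$$1-\mathbb ET_j=\hat\epsilon_j+\frac{\langle\widehat M_j,\widehat M_j-M_j\rangle}{v_j+t_j^2},$$
and for $t_j=0$ we have $1-\mathbb ET_j=\hat\epsilon_j=1$. The Minkowski and Cauchy–Schwarz inequalities yield
$$\sqrt L\le\sqrt{L_0}+\Big(\sum_ja_j\delta_j^2\Big)^{1/2}\le\sqrt{L_0}+\sqrt{s\delta}\le\sqrt{L_0}+\gamma/4 .$$
Hence $L\le L_0+\gamma=q-2\gamma-s\hat d$. By (11), the procedure returns $R_0$ whenever $g\le\hat d-z_\alpha$ and $|\zeta|\le\gamma$. The second condition fails with probability at most $2c_K/\gamma$, which is at most $\gamma$ for large $K$. ∎

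### A.2 Proof of Theorem 1

Choose $\gamma\le\eta/4$ so small that
$$\Phi\{(1-3\gamma)y-\gamma-z_\alpha\}-3\gamma\ \ge\ \Phi(y-z_\alpha)-\eta\qquad\text{for all }y\ge0.\tag{13}$$
Use the given matrix $M$ as a fixed pilot. Proposition 1 and monotonicity of $d_K$ in $q$ then prove the lower bound.

Suppose the upper bound fails. Then there is a sequence of problems with $K\to\infty$, and of valid procedures, such that
$$\mathbb P(|R|\ge K)>\Phi(d-z_\alpha)+\eta,\qquad d=d_K(q+\eta,\psi).\tag{14}$$
This forces $d$ to be bounded. Let $v$ attain $d$ in (1), so that $\|v\|_2\le B$ for a constant $B$.

**Step 1: a prior that hides nulls.** Put $\kappa=\eta/4$ and
$$I=\{j:\ \psi_j>0,\ \ \epsilon(v_j,\psi_j)\ge\kappa,\ \ v_j\le K^{-1/4}\}.$$
Let $p_j=\min\{\epsilon(v_j,\psi_j),1-\kappa\}$ for $j\in I$. Outside $I$, let $p_j=1$ if $\psi_j=0$, and $p_j=0$ otherwise.

At most $B^2\sqrt K$ indices have $v_j>K^{-1/4}$. All other indices satisfy $p_j\ge\epsilon(v_j,\psi_j)-\kappa$. So, for large $K$,
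$$\frac1{|R|}\sum_{j\in R}p_j\ge q+\eta/2\qquad\text{for every set }R\text{ with }|R|\ge K.\tag{15}$$
On $I$ we have $\psi_j\le v_j/\kappa$. Therefore
$$\max_{j\in I}\psi_j\to0,\qquad\sum_{j\in I}\psi_j^2=O(1).\tag{16}$$

Independently for each $j\in I$, replace $M_j$ by zero with probability $p_j$, and by $M_j/(1-p_j)$ otherwise. Keep the sum of the two mean matrices fixed. Let $\mathbb Q$ be the resulting joint law of parameters and data. Validity gives $\mathbb Q(\mathrm{FDP}>q)\le\alpha$.

The likelihood ratios between these parameter values depend on the data only through
$$X_j=\langle Y_j-M_j,M_j\rangle/\sqrt{\psi_j},\qquad j\in I .$$
Under $\mathbb P$ these variables are independent standard normal. Under $\mathbb Q$ they receive independent shifts $\xi_j$. The shift equals $-\sqrt{\psi_j}$ with probability $p_j$, and $\sqrt{\psi_j}\,p_j/(1-p_j)$ otherwise. Thus
$$\mathbb E\xi_j=0,\qquad u_j:=\mathbb E\xi_j^2=\frac{\psi_jp_j}{1-p_j}\le v_j,\qquad|\xi_j|\le\sqrt{\psi_j}/\kappa .$$

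**Step 2: the procedure cannot avoid these nulls.** Under $\mathbb Q$, given the data and the procedure's randomization, the null indicators are independent. Denote their conditional means by $\tilde p_j$. Outside $I$ we have $\tilde p_j=p_j$. On $I$, with $b_j=\sqrt{\psi_j}/(1-p_j)$,
$$\operatorname{logit}\tilde p_j-\operatorname{logit}p_j=-b_j\big(X_j+\sqrt{\psi_j}\big)+b_j^2/2 .$$
The logistic function is Lipschitz, so (16) gives $\sum_j\mathbb E_{\mathbb Q}|\tilde p_j-p_j|^4=O(1)$. By Hölder's inequality, uniformly over $|R|\ge K$,
$$\frac1{|R|}\sum_{j\in R}|\tilde p_j-p_j|\le\Big(\frac1K\sum_j|\tilde p_j-p_j|^4\Big)^{1/4}\to0$$
in $\mathbb Q$-probability. On $\{|R|\ge K\}$, the conditional variance of the FDP is at most $1/(4K)$. Together with (15) and Chebyshev's inequality, this gives
$$\mathbb Q(|R|\ge K)\le\mathbb Q(\mathrm{FDP}>q)+o(1)\le\alpha+o(1).\tag{17}$$

**Step 3: the likelihood ratio.** The density of the data under $\mathbb Q$ relative to $\mathbb P$ is $\ell=\prod_{j\in I}\ell_j$, where $\ell_j=\mathbb E_\xi\exp(\xi_jX_j-\xi_j^2/2)$. The Hermite expansion gives
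$$\ell_j=1+y_j+r_j,\qquad y_j=\frac{u_j}2(X_j^2-1).$$
Under $\mathbb P$, the remainders are independent and centered. For large $K$,
$$\mathbb Er_j^2=\sum_{i\ge3}\frac{(\mathbb E\xi_j^i)^2}{i!}\le\frac{\psi_j^3}{\kappa^6}.$$
By (16), $\sum_j\mathbb Er_j^2\to0$ and $\sum_j\mathbb Ey_j^4\to0$.

Pass to a subsequence on which $d\to d_\infty$ and $\|u\|_2/\sqrt2\to d_0\le d_\infty$. Lyapunov's theorem gives $\sum_j(\ell_j-1)\Rightarrow N(0,d_0^2)$. The same moment bounds give $\sum_j(\ell_j-1)^2\to d_0^2$ and $\max_j|\ell_j-1|\to0$ in probability. Hence, under $\mathbb P$,
$$\log\ell\Rightarrow N(-d_0^2/2,\ d_0^2).$$

For every $\lambda>0$,
$$\mathbb P(|R|\ge K)\le\lambda\,\mathbb Q(|R|\ge K)+\mathbb E_{\mathbb P}(1-\lambda\ell)_+ .$$
Take $\lambda=\exp(d_0z_\alpha-d_0^2/2)$. The last term then converges to $\Phi(d_0-z_\alpha)-\lambda\alpha$. By (17),
$$\limsup\mathbb P(|R|\ge K)\le\Phi(d_0-z_\alpha)\le\Phi(d_\infty-z_\alpha),$$
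which contradicts (14). ∎

### A.3 Proof of Theorem 2

**Lemma 1.** *Let $X=M+Z$, where $Z$ is standard Gaussian and $M$ satisfies Assumption 1. Let $\Omega=\{\|Z\|_2\le3\sqrt n\}$. Then the estimator (3) satisfies $\mathbb E[\delta(f(X),M)\mathbf 1_\Omega]\le C\Lambda$.*

*Proof.* Fix a pair $e$ in row $i$. Write $U_i^\top$ for row $i$ of $U$, and $U_{-i}$ for the remaining rows. The vector $y=U_{-i}(U_{-i}^\top U_{-i})^{-1}U_i$ satisfies
$$y^\top U_{-i}=U_i^\top,\qquad\|y\|_2^2=\frac{\|U_i\|_2^2}{1-\|U_i\|_2^2}\le2h .$$
Define $w$ in the same way from $V$ and the column of $e$. Then
$$M_{\mathcal C}=y^\top M_{\mathcal D},\qquad M_{\mathcal R}=M_{\mathcal D}w,\qquad M_e=y^\top M_{\mathcal D}w .$$
Consequently,
$$f(X)_e-M_e=y^\top(M_{\mathcal D}GM_{\mathcal D}-M_{\mathcal D})w+Z_{\mathcal C}GM_{\mathcal D}w+y^\top M_{\mathcal D}GZ_{\mathcal R}+Z_{\mathcal C}GZ_{\mathcal R}.\tag{18}$$

Condition on $Z_{\mathcal D}$, and suppose that $\|Z_{\mathcal D}\|_2\le3\sqrt n$. This event contains $\Omega$. We have $\|G\|_2\le1/(6\sqrt n)$. Weyl's inequality gives $\operatorname{rank}G\le nh$, so $\|G\|_F\le\sqrt h$.

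Both $GX_{\mathcal D}$ and $X_{\mathcal D}G$ are orthogonal projections. Hence $\|GM_{\mathcal D}\|_2$ and $\|M_{\mathcal D}G\|_2$ are at most $3/2$. Dropping the subscript $\mathcal D$,
$$MGM-M=(XGX-X)-ZGX-XGZ+ZGZ+Z,$$
and this matrix has operator norm at most $18\sqrt n$.

The first term in (18) is therefore at most $36h\sqrt n$ in absolute value. The vectors $Z_{\mathcal C}$ and $Z_{\mathcal R}$ are independent of each other and of $Z_{\mathcal D}$. So each remaining term has conditional $L_4$ norm at most $C\sqrt h\le Ch\sqrt n$. It follows that
$$\mathbb E\big[(f(X)_e-M_e)^4\mathbf 1_\Omega\big]\le Cn^2h^4 .$$
By Cauchy–Schwarz, $\mathbb E[\|f(X)_j-M_j\|_F^4\mathbf 1_\Omega]\le C|\mathcal S_j|^2n^2h^4$. Sum over $j$ and apply Jensen's inequality. ∎

*Proof of Theorem 2.* Choose $\gamma\le\eta/4$ satisfying (13). Validity follows from Proposition 1, conditionally on $Y'$.

The mean of $Y''$ is $\sqrt{1-\gamma}\,M$. So the quantity $d$ in Proposition 1 equals $(1-\gamma)d_K(q-4\gamma,\psi)$, which is at least $(1-\gamma)d_K(q-\eta,\psi)$. Lemma 1, applied to $Y'$, bounds the error $\delta$ of the rescaled pilot by $\mathbb E[\delta\mathbf 1_\Omega]\le C\Lambda/\gamma$. By (8), (F2) and Markov's inequality,
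$$\mathbb P\{\delta>\gamma^3\max(1,d)/4\}\le e^{-n/2}+Cc/\gamma^4 .$$
Since $n^2\ge K\ge K_0$, this is at most $2\gamma$ for small $c$ and large $K_0$. Proposition 1 and (13) complete the proof. ∎

### A.4 Proof of Theorem 3

Write $Z_i=D_i-\Delta$, $E=\Delta-\widehat\Delta$, $E_l=\Delta-[\Delta]_{(l)}$ and $w=\mathbb EW$. We show that $r$ bounds $\|E\|_F$ for every $\Delta$, and that $r$ is small when $\Delta$ is close to low rank.

**Step 1: a good event.** In both models, for every fixed matrix $T$,
$$\mathbb P\big(|\langle T,Z_i\rangle|>y\sqrt\nu\,\|T\|_F\big)\le2e^{-y^2}.\tag{19}$$
In (B) this is Hoeffding's inequality, and in (D) it is the Chernoff bound.

We also have $\mathbb E\langle Z_1,Z_2\rangle^2\le\nu^2w$. In (B), this holds because entry $e$ of $Z_i$ has variance at most $\nu\,\mathbb E[B_i]_e$. In (D), it holds because the covariance operator of $Z_i$ has norm at most $\nu$.

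Finally, $\operatorname{Var}W\le4w$. In (B), $W$ is a sum of independent terms in $[0,4]$, and in (D) it is constant.

Consider the following events.

- (a) $\|Z_1\|_2\le\tau$.
- (b) $|\langle Z_1,E_l\rangle|\le x\sqrt{\nu(l+1)}\,\|E_l\|_F$ for all $l\ge0$.
- (c) $|\langle Z_2,\Delta-[D_1]_{(l)}\rangle|\le x\sqrt{\nu(l+1)}\,\|\Delta-[D_1]_{(l)}\|_F$ for all $l\ge0$.
- (d) $|\langle Z_1,Z_2\rangle|\le x\nu\sqrt w$ and $|W-w|\le2x\sqrt w$.

Let $T$ be the outer product of the leading singular vectors of $Z_1$. Then $\|D_1-D_2\|_2\ge\|Z_1\|_2-|\langle T,Z_2\rangle|$. By (19), applied conditionally on $Z_1$, event (a) fails with probability at most $2e^{-x^2}$.

By (19) and a union bound over $l$, events (b) and (c) each fail with probability at most $4e^{-x^2}$. For (c) we again condition on $Z_1$. By Chebyshev's inequality, (d) fails with probability at most $2/x^2$.

The total is at most $6/x^2=\alpha$. Assume (a)–(d) from now on. Note that (d) implies $|\sqrt W-\sqrt w|\le2x$.

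**Step 2: coverage.** Expand
$$\Gamma=\|E\|_F^2+\langle Z_1,E\rangle+\langle Z_2,E\rangle+\langle Z_1,Z_2\rangle .$$
By the Eckart–Young theorem, $\|E_{\hat k}\|_F\le\|E\|_F$. So $E-E_{\hat k}$ has Frobenius norm at most $2\|E\|_F$, and its rank is at most $2\hat k$. Using (a)–(c) and $x\sqrt\nu\le\tau$,
$$|\langle Z_1+Z_2,E\rangle|\le(2+2\sqrt2)\,\tau\sqrt{\hat k+1}\,\|E\|_F\le\tfrac12\|E\|_F^2+13\tau^2(\hat k+1).$$
By (d), $|\langle Z_1,Z_2\rangle|\le x\nu\sqrt W+2\tau^2$. Substituting these bounds in (4) gives
$$\|E\|_F^2\ \le\ r^2\ \le\ 3\|E\|_F^2+60\tau^2(\hat k+1)+4x\nu\sqrt W.\tag{20}$$

**Step 3: validity.** For a null set, $\hat\theta_j=\|E_{\mathcal S_j}\|_F$. Hence, for any family with $\widehat K\ge1$,
$$|R\cap\mathcal N|\,\hat\theta_{(\widehat K)}^2\le\sum_j\|E_{\mathcal S_j}\|_F^2\le\omega r^2\le q\widehat K\,\hat\theta_{(\widehat K)}^2 .$$
Since $r>0$, the right side is positive. This proves (i).

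**Step 4: the size of $r$.** The matrix $\widehat\Delta$ minimizes $\|D_1-T\|_F^2+4\tau^2\operatorname{rank}T$ over $T$. Comparing it with $[\Delta]_{(k)}$ and using (a),
$$\|E\|_F^2+4\tau^2\hat k\le\|E_k\|_F^2+4\tau^2k+2\tau\sqrt{k+\hat k}\,\big(\|E\|_F+\|E_k\|_F\big).$$
The last term is at most $3\tau^2(k+\hat k)+\frac12\|E\|_F^2+\|E_k\|_F^2$. Therefore
$$\tfrac12\|E\|_F^2+\tau^2\hat k\le2\|E_k\|_F^2+7\tau^2k .$$
By (20), for every $k\ge1$,
$$r^2\le120\|E_k\|_F^2+480k\tau^2+4x\nu(\sqrt w+2x).\tag{21}$$

We next show that $\mathbb E\|D_1-D_2\|_2\le C\sqrt{n\rho/m}$. In (D), this follows from (19) and a union bound over two $1/4$-nets of the unit sphere, each of size at most $9^n$. In (B), the entries of $D_1-D_2$ are independent and symmetric, with variance at most $C\rho/m$. Bernstein's inequality bounds their $L_p$ norms by $C(\sqrt{p\rho/m}+p/m)$. The claim then follows from (F3) and $n\rho\ge\log^3n$.

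In both models, $\nu$ and $\nu\sqrt w$ are also at most $Cn\rho/m$. Apply Markov's inequality to $\|D_1-D_2\|_2$. Outside a further event of probability $\alpha$, (21) then gives $r^2\le C_\alpha\mathcal E(\Delta)/8$.

**Step 5: power.** Among the $K$ sets in (ii), any set with $\hat\theta_j<\theta/2$ has $\|E_{\mathcal S_j}\|_F>\theta/2$. By (9), the number of such sets is at most
$$4\omega r^2/\theta^2\le C_\alpha\omega\mathcal E(\Delta)/(2\theta^2)\le qK/2 .$$
Thus $K'=|\{j:\hat\theta_j\ge\theta/2\}|$ is at least $K/2$, and
$$qK'\hat\theta_{(K')}^2\ge qK\theta^2/8\ge\omega r^2 .$$
By (5), all these $K'$ sets are rejected. ∎

### A.5 Proof of Proposition 2

Give every edge of group 2 the law $P_0$, equal to $N(0,\sigma^2)$ or $\mathrm{Bernoulli}(\rho/2)$. Its variance $v_0$ is at least $\rho/4$. Let $P_y$ be the law in the same family with mean shifted by $y$. In both cases,
$$\int\frac{dP_y\,dP_{y'}}{dP_0}\le\exp(yy'/v_0).\tag{22}$$

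(i) Let $\Delta=\theta uw^\top$ for independent uniform sign vectors $u$ and $w$. Let $\ell$ be the likelihood ratio of this mixture against $\Delta=0$. Put $\kappa=m\theta^2/v_0\le4c/n$. With independent copies $u'$ and $w'$, (22) gives
$$\mathbb E_0\ell^2\le\mathbb E\exp\{\kappa\langle u,u'\rangle\langle w,w'\rangle\}\le\mathbb E\exp\{\kappa^2n\langle u,u'\rangle^2/2\}\le(1-\kappa^2n^2)^{-1/2}.$$
For small $c$, the total variation distance is therefore at most $\eta$. When $\Delta=0$ every discovery is false, so $\mathbb P_0(R\neq\emptyset)\le\alpha$. The claim follows by averaging over $u$ and $w$.

(ii) Take $k$ disjoint groups of $b$ rows. A *cell* is the intersection of one group with one column. Independently for each of the $kn$ cells, set all its entries of $\Delta$ to $0$ or all to $\theta$, with probability $1/2$ each. Set the other entries to zero. Then $\operatorname{rank}\Delta\le k$.

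By (22), the two possible laws of a cell have $\chi^2$ divergence at most $e^{4c}-1$. The posterior null probability $\tilde p$ of a cell therefore satisfies
$$\mathbb E|\tilde p-\tfrac12|\le\tfrac14\sqrt{e^{4c}-1}.$$
On $\{|R|\ge N/4\}$, the FDP is a weighted average of the cells' null indicators, with weights at most $4/(kn)$. These indicators are independent given the data. So
$$\mathbb E\big[\,|\mathrm{FDP}-\tfrac12|\ \mathbf 1\{|R|\ge N/4\}\big]\le\sqrt{e^{4c}-1}+(kn)^{-1/2}.$$
Since $q<1/2$, Markov's inequality and validity give $\mathbb P(|R|\ge N/4)\le\alpha+\eta/2$ under the prior, for small $c$ and large $n$. The prior probability of at least $N/3$ nonzero entries tends to one as $n\to\infty$, and the claim follows. ∎

### A.6 Proof of Proposition 3

Let $P_j$ be the law of all the data on $\mathcal S_j$. Let $P_j^0$ be the null law obtained by replacing both group means by their average, and put $\ell_j=dP_j/dP_j^0$. In both cases, for each $\kappa>0$,
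$$\sum_j(P_j+P_j^0)\big(|\log\ell_j|>\kappa\big)\to0.\tag{23}$$
In (i), this holds because $\log\ell_j$ is $N(\pm\psi_j/2,\psi_j)$ under the two laws. In (ii), it holds because $\log\ell_j\to0$ uniformly.

Fix $\kappa$ and put $p=e^{-\kappa}$. Let $F_j$ be the probability law whose $P_j^0$-density is proportional to $(\ell_j-p)_+$. The normalizing constant is at least $1-p$. So the mixture
$$Q_j=pP_j^0+(1-p)F_j$$
has $P_j^0$-density at most $\max(p,\ell_j)$. Its total variation distance from $P_j$ is therefore at most $P_j^0(\ell_j<p)$.

Let $\mathbb Q$ draw the data on the sets independently from these mixtures, leaving all other edges unchanged. By (23), the laws of the data under $\mathbb P$ and $\mathbb Q$ are at total variation distance $o(1)$.

We claim that $\mathbb Q(\mathrm{FDP}>q)\le\alpha$, where the sets drawn from $P_j^0$ are counted as null. In (i), this follows from null calibration. In (ii), each $F_j$ is a mixture of point masses on $\{0,1\}^2$. When $m=1$, each point mass is itself a binary edge law, with probabilities zero or one. So $\mathbb Q$ is a mixture of distributions in the model. In each of them, the true nulls include the sets drawn from $P_j^0$, and validity gives the claim.

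By (23), all the $\ell_j$ are at most $e^\kappa$ with probability tending to one. On that event, each set has posterior probability at least $e^{-2\kappa}\ge1-2\kappa$ of having been drawn from $P_j^0$. Hence
$$\mathbb E_{\mathbb Q}\big[(1-\mathrm{FDP})\,\mathbf 1\{R\ne\emptyset\}\big]\le2\kappa+o(1).$$
It follows that
$$\mathbb P(R\ne\emptyset)\le\alpha+2\kappa/(1-q)+o(1).$$
Under false discovery rate control, the same argument gives the bound $\alpha+2\kappa+o(1)$. Letting $\kappa\to0$ completes the proof. ∎
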